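# Two-Layered Identification after Unknown Parameter Changes with Noise Gain O(√n/ε) under Finite Excitation of Level ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many identifiers now recover a constant parameter under finite excitation (FE), and the two-layered forgetting algorithm of Tsuruhara and Ito aims to do so at a freely chosen rate. However, its convergence theorem covers neither noise nor parameter changes, and it fails for some fading regressors. This study replaces the inner layer by a bounded history stack and a minimax fit. For a constant parameter without noise, the error converges exponentially under every FE regressor, for every outer forgetting factor. After an arbitrary unknown parameter change, a single interval with excitation level at least a design value ε restores this convergence, up to 2800√n/ε times the subsequent noise amplitude, where n is the number of parameters. No noise bound is required. Assuming exact arithmetic, the storage is independent of time and is a polynomial, of high degree, in n and log(1/ε). For 2⁻ⁿ ≤ ε < 1/6, the order √n/ε is shown to be optimal among deterministic estimators with polynomial memory.

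## 1. INTRODUCTION

Recursive least squares (RLS) with exponential forgetting (EF) adapts quickly, but its covariance can wind up without persistent excitation (PE). Directional forgetting (DF) prevents this when small regressors are rejected (Cao and Schwartz, 2000; Lai and Bernstein, 2024). However, DF only discounts old data, so a finite amount of new excitation need not remove their effect.

Under FE, a constant parameter can be recovered by concurrent learning (CL), which stores samples in a history stack (Chowdhary and Johnson, 2010), or by modified least squares (Ortega et al., 2022). Tsuruhara and Ito (2025) combined an inner DF layer with an outer EF-RLS layer. Their main theorem states that the noise-free error converges exponentially under FE for every outer forgetting factor $\lambda\in(0,1)$, and its proof gives the rate $\lambda^{k/2}$.

Less is known when noise and parameter changes are present. In continuous time, Johnson et al. (2026) proved input-to-state stability under PE, whereas their bound under FE involves the integral of the noise. The closest result is that of Glushchenko and Lastochkin (2022), who identify piecewise constant parameters under FE by detecting switches and resetting filters. They require excitation after the estimated switching instant, and under general disturbances their detector is tuned with a noise bound.

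This paper strengthens the theorem of Tsuruhara and Ito by redesigning the inner layer. Convergence at rate $\lambda^k$ is obtained for every FE regressor. It restarts after any parameter change as soon as the data since the change reach a prescribed excitation level $\varepsilon$. The noise gain is $O(\sqrt n/\varepsilon)$, however long the excitation takes and whatever the regressor does afterwards. Lower bounds show that neither polynomial memory nor any estimator affine in the outputs can give a smaller order.

The stack builds on streaming algorithms. Its acceptance test follows Woodruff and Yasuda (2022), who summarize data from a fixed starting time with distortion $\sqrt n$ times a logarithmic factor. The use of checkpoints follows Braverman and Ostrovsky (2007) and Braverman et al. (2020), whose storage grows with the window length. The new step is a deletion rule (Lemma 3) that serves all starting times with distortion $O(\sqrt n)$ and no logarithmic loss.

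## 2. Problem Formulation and Preliminaries

The plant is
$$y(k+1)=\phi^T(k)\theta(k)+w(k),\qquad k\ge0,$$
where $\phi(k),\theta(k)\in\mathbb R^n$ and $w(k)$ is noise. Sample $k$ is the normalized pair
$$(x_k,z_k)=\frac{(\phi(k),\,y(k+1))}{\sqrt{1+\|\phi(k)\|^2}},$$
so $x_k$ can be any vector with $\|x_k\|<1$. For a set $J$ of times, let
$$h_J(v)=\sup_{i\in J}|x_i^Tv|,\qquad d_\theta(J)=\sup_{i\in J}|z_i-x_i^T\theta|,$$
both being zero if $J$ is empty. An argument $(s,t)$ stands for $J=[s,t)$. Noise and drift are covered together, because
$$d_\theta(J)\le\sup_{i\in J}\bigl(|w(i)|+\|\theta(i)-\theta\|\bigr).$$

**Definition 1.** The *excitation level* of $J$ is $\rho(J)=\min_{\|v\|=1}h_J(v)$.

FE on $[s,t)$ means $\sum_{i=s}^{t-1}\phi(i)\phi^T(i)>0$, which is equivalent to $\rho(s,t)>0$.

**Problem Formulation.** Given $\varepsilon\in(0,1)$, find a deterministic causal estimator such that, for all data, all $\theta$ and all $s<t$ with $\rho(s,t)\ge\varepsilon$,
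$$\limsup_{k\to\infty}\|\hat\theta(k)-\theta\|\le\frac{\Gamma}{\varepsilon}\,d_\theta(s,\infty).\tag{1}$$
The transient should decay at a chosen exponential rate, and $\Gamma$ should be small. The times $s,t$ are unknown, and the data before $s$ are arbitrary.

A level must be prescribed. Take $n=1$ and the samples $(1/2,0)$, $(\varepsilon,\varepsilon)$, followed by zeros. Exact recovery from $s=1$ forces $\hat\theta\to1$, but the same data arise from $\theta=0$ with noise $\varepsilon$. Exact recovery at all levels would therefore make the noise gain infinite.

**Definition 2.** An estimator has *memory $m$* if, for every $k$ and every set $X$ of $K$ vectors, the runs with $x_0,\dots,x_{k-1}\in X$ and zero outputs leave it in at most $(2K)^m$ states at time $k$.

For example, $m$ stored samples and $m$ further bits give memory at most $2m$.

Matrix inequalities are in the semidefinite order. For $Q>0$, the conditions $x^TQ^{-1}x\le c$ and $xx^T\le cQ$ are equivalent. We also use the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$ (Bhatia, 1997).

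## 3. Proposed methods

The inner layer maintains a stack that preserves the excitation of every interval ending at the present time. An estimate computed from the stack is then passed to the outer EF-RLS layer.

### 3.1 Generation of the history stack

A *scan* has a starting time $s$ and a regularizer $D>0$. It sets $G(s)=0$ and $Q(k)=D+G(k)$. If $x_k^TQ(k)^{-1}x_k>3$, it *accepts* and stores sample $k$, and sets
$$G(k+1)=\Bigl(1-\frac1{2n}\Bigr)G(k)+x_kx_k^T .$$
Otherwise $G(k+1)=G(k)$. This is a fixed-step form of the D-optimal design update of Wynn (1970).

Let $a=(\varepsilon/600)^2$, and let $B=2^p$ be the least power of two such that
$$B-1\ge n\log_2(3B/a).\tag{2}$$
Then $B=O(n\log(2n/\varepsilon))$. Put $N=2B^2\,3^{4p+2}$.

Certain times are marked as *checkpoints*. The half-open interval between consecutive checkpoints is a *gap*. A gap may carry a set of later samples, called its *certificate*.

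**Algorithm 1** (generation of the stack). Initially all lists and the stack $S(0)$ are empty. At time $k$:

- **Step 1.** Make $k$ a checkpoint and start its *coarse scan*, with regularizer $aI$. For every checkpoint $b\le k$, start at time $k$ a *fine scan* $(b,k)$ with regularizer $Q_b(k)/B$, where $Q_b$ is the matrix of the coarse scan of $b$.
- **Step 2.** Offer sample $k$ to every scan. Append it to the *basis list* if $x_k$ is outside the span of that list.
- **Step 3.** If there are $N+1$ checkpoints $s_0<\dots<s_N$, compute $j$ and $C$ by Lemma 3. Delete $s_j$, every scan whose label contains it, and the certificates of its two adjacent gaps. Attach $C$ to the merged gap.
- **Step 4.** Let $S(k+1)$ index the samples held by a scan, a certificate or the basis list. Erase all other samples.

Earlier values of a scan's matrix can be recomputed from its accepted samples. Only the relative order of the stored times is needed.

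**Lemma 1.** Every scan has the following properties.

(a) $G(k)$ is a nonnegative combination of the accepted $x_ix_i^T$ with total weight at most $2n$.

(b) If $x_i^TD^{-1}x_i\le\beta$ on $[s,t)$, at most $n\log_2(1+2\beta)$ samples are accepted in $[s,t)$.

(c) If $s\le t<t'$ and at most $n$ samples are accepted in $[t,t')$, then $x_ix_i^T\le6Q(t')$ for all $i\in[t,t')$.

**Proof.** Part (a) follows by induction from $(1-\frac1{2n})2n+1=2n$.

At an acceptance, $Q(k+1)\ge(1-\frac1{2n})(Q(k)+x_kx_k^T)$. Since $(1-\frac1{2n})^n\ge\frac12$ and $\det(Q+x_kx_k^T)>4\det Q$, the determinant at least doubles. By (a) and the arithmetic–geometric mean inequality, $\det Q(t)/\det D\le(1+2\beta)^n$. This proves (b).

Whether or not sample $i$ is accepted, $x_ix_i^T\le3Q(i+1)$. In case (c) we also have $Q(t')\ge\frac12Q(i+1)$. ∎

All regularizers in Algorithm 1 are at least $(a/B)I$. By (2) and Lemma 1(b), every scan therefore accepts at most $B-1$ samples in its lifetime.

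For $H,A>0$, let $\sigma_1\le\dots\le\sigma_n$ be the square roots of the eigenvalues of $HA$. They are nondecreasing in each of $H$ and $A$, and $H^{-1}\le\sigma_1^{-2}A$. Define
$$\Phi(H,A)=\sum_i\max\{0,-\ln\sigma_i\},\qquad\Psi(H,A)=\sum_ie^{-32\sigma_i}.$$
The second potential is of the type used in matrix multiplicative weights (Arora and Kale, 2007).

**Lemma 2.** Let $H,A,Q>0$.

(a) $\Phi(H,A+Q)+\Phi(H+Q^{-1},A)\le\Phi(H,A)$.

(b) If $\sigma_1\ge\frac12$, then $\Psi(H,A+Q/8)+\Psi(H+Q^{-1}/8,A)\le1.3\,\Psi(H,A)$.

**Proof.** (a) The number $e^{\Phi(H,A)}$ is the product of the singular values of $A^{-1/2}H^{-1/2}$ that exceed one. Taking the corresponding singular vectors for the two modified pairs gives $n\times r_i$ matrices $V_i,X_i$ with
$$V_1^T(A+Q)V_1=X_1^THX_1=I,\qquad\det(V_1^TX_1)=e^{\Phi(H,A+Q)},$$
$$V_2^TAV_2=X_2^T(H+Q^{-1})X_2=I,\qquad\det(V_2^TX_2)=e^{\Phi(H+Q^{-1},A)}.$$
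Empty determinants equal one. The matrices
$$V=\begin{bmatrix}A^{1/2}V_1&A^{1/2}V_2\\Q^{1/2}V_1&0\end{bmatrix},\qquad X=\begin{bmatrix}H^{1/2}X_1&H^{1/2}X_2\\0&Q^{-1/2}X_2\end{bmatrix}$$
have unit columns. With $Z=\operatorname{diag}(A^{-1/2}H^{-1/2},-I)$,
$$V^TZX=\begin{bmatrix}V_1^TX_1&0\\V_2^TX_1&V_2^TX_2\end{bmatrix}.$$
Its determinant is the exponential of the left side of (a). By QR factorization and Hadamard's inequality, this determinant is at most the product of the $r_1+r_2$ largest singular values of $Z$. That product is at most $e^{\Phi(H,A)}$.

(b) Write $H^{1/2}AH^{1/2}=U\Lambda^2U^T$, with $U$ orthogonal and $\Lambda=\operatorname{diag}(\sigma_i)$, and put $T=\Lambda^{-1/2}U^TH^{1/2}$. Replacing $(H,A,Q)$ by $(T^{-T}HT^{-1},TAT^T,TQT^T)$ preserves all three potentials. We may thus assume $H=A=\Lambda\ge I/2$.

Let $\Pi_1$ be the spectral projector of $Q$ for $[1,\infty)$, and let $\Pi_2=I-\Pi_1$. Then $Q\ge\Pi_1$ and $Q^{-1}\ge\Pi_2$. Define
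$$Y_i=\int_0^\infty e^{-t\Lambda}\Lambda^{1/2}\Pi_i\Lambda^{1/2}e^{-t\Lambda}\,dt,\qquad E_i=\frac{Y_i}8-\frac I{256}.$$
We have $Y_i\ge0$, $Y_1+Y_2=I/2$ and $\Lambda Y_i+Y_i\Lambda=\Lambda^{1/2}\Pi_i\Lambda^{1/2}$. Hence $\Lambda+E_i>0$ and $E_i^2\le I/256\le\Lambda/128$, so that
$$(\Lambda+E_i)^2=\Lambda^2+\tfrac18\Lambda^{1/2}\Pi_i\Lambda^{1/2}-\tfrac1{128}\Lambda+E_i^2\le\Lambda^{1/2}\bigl(\Lambda+\tfrac18\Pi_i\bigr)\Lambda^{1/2}.$$
The ordered $\sigma$-values of the $i$th modified pair therefore dominate the eigenvalues of $\Lambda+E_i$. By the Golden–Thompson inequality, the left side of (b) is at most
$$e^{1/8}\operatorname{tr}\bigl[e^{-32\Lambda}(e^{-4Y_1}+e^{-4Y_2})\bigr].$$
Since $Y_2=I/2-Y_1$, convexity gives $e^{-4Y_1}+e^{-4Y_2}\le(1+e^{-2})I$. Finally, $e^{1/8}(1+e^{-2})<1.3$. ∎

**Lemma 3.** In Step 3, one can compute from the scans an odd $j$ and a set $C$ of $O(B^2)$ stored samples, all with times at least $s_{j+1}$, such that
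$$(x_i^Tv)^2\le\frac{\varepsilon^2}4\|v\|^2+600^2n\,h_C(v)^2\tag{3}$$
for all $i\in[s_{j-1},s_{j+1})$ and all $v$.

**Proof.** Call $[s_{j-1},s_{j+1})$, for odd $j$, a *cell*. Divide the $N/2$ cells into $B$ consecutive *blocks*. Divide each block into $B$ consecutive *stretches* of $3^{4p+2}$ cells.

*Choice of a stretch.* The coarse scan of the first checkpoint of block $\ell$ accepts fewer than $B$ samples. It therefore accepts none in some stretch of that block. Let $Q^{(\ell)}$ be its constant matrix there, and let $U_\ell=\sum_{\ell'>\ell}Q^{(\ell')}$.

Some $\ell\in\{1,\dots,B-1\}$ satisfies $Q^{(\ell)}\le U_\ell$. Otherwise $\det U_{\ell-1}>2\det U_\ell$ for all these $\ell$. Since $\operatorname{tr}U_0\le3nB$ by Lemma 1(a), this would give
$$2^{B-1}a^n<\det U_0\le(3B)^n,$$
contrary to (2).

Fix such a block, its first checkpoint $b$ and its chosen stretch $J_0$. Put $D=Q^{(\ell)}/B$. Let $C_0$ consist of the samples that form the $Q^{(\ell')}$ with $\ell'>\ell$. They are all later than $J_0$, and
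$$x_i^TD^{-1}x_i\le3B\quad(i\in J_0),\qquad v^TDv\le a\|v\|^2+2n\,h_{C_0}(v)^2.\tag{4}$$
For every checkpoint $u\in J_0$, the fine scan $(b,u)$ has regularizer $D$.

For an interval of cells $J\subseteq J_0$, let $\nu_u(J)$ be the number of samples accepted by scan $(b,u)$ up to the end of $J$. Define
$$f(J)=\max_{\text{checkpoints }u\in J}\lfloor\nu_u(J)/n\rfloor .$$
This function is monotone under inclusion. By (4) and Lemma 1(b), $0\le f\le\lfloor\log_2(1+6B)\rfloor\le p+2$.

*Trisection.* We maintain an interval $J$, a set $C\supseteq C_0$ of samples later than $J$, matrices $H,A>0$ and numbers $\omega_H,\omega_A$ such that
$$x_i^THx_i\le\omega_H\quad(i\in J),\qquad v^TAv\le6\omega_A\bigl(a\|v\|^2+4n\,h_C(v)^2\bigr).\tag{5}$$
By (4), we can start with $J=J_0$, $C=C_0$, $H=(3BD)^{-1}$, $A=6D$ and $\omega_H=\omega_A=1$.

Split $J$ into consecutive parts $J_1,J_2,J_3$ with equally many cells. If $f(J_2)<f(J)$, replace $J$ by $J_2$. This happens at most $p+2$ times.

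Otherwise the step is called *active*. Choose $u\in J_2$ attaining $f(J_2)=f(J)$. Then $\nu_u(J_2)\ge nf(J)$ and $\nu_u(J)<n(f(J)+1)$, so scan $(b,u)$ accepts fewer than $n$ samples in $J_3$. Let $Q$ be six times its matrix at the end of $J$. Lemma 1(c) gives $x_i^TQ^{-1}x_i\le1$ on $J_3$. Moreover, all samples of this scan are later than $J_1$. By (4) and Lemma 1(a), each of the following moves preserves (5), for any $c>0$:

1. Replace $J$ by $J_1$, add $cQ$ to $A$, add $c$ to $\omega_A$, and add the scan's samples to $C$.
2. Replace $J$ by $J_3$, add $cQ^{-1}$ to $H$, and add $c$ to $\omega_H$.

In the first $p$ active steps, take $c=1$ and the move with the smaller $\Phi$. In the next $2p$ active steps, take $c=1/8$ and the move with the smaller $\Psi$. Then stop. At most $4p+2$ trisections are made, so at least one cell remains.

*Final estimate.* Initially $\Phi=\frac n2\ln(B/2)\le B\ln2$ by (2). After $p$ active steps, Lemma 2(a) gives $\Phi\le\ln2$. Thus $\sigma_1\ge\frac12$ from then on. Since $n\le2^p$, Lemma 2(b) gives at the end
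$$e^{-32\sigma_1}\le ne^{-16}(0.65)^{2p}\le e^{-16}(0.845)^p\le e^{-16-p/6}.$$
Hence $2\sigma_1\ge1+p/96$. Also $\omega_H+\omega_A=2+5p/4$, so
$$\frac{\sqrt{\omega_H\omega_A}}{\sigma_1}\le\frac{2+5p/4}{1+p/96}\le120 .$$
For $i\in J$, the Cauchy–Schwarz inequality and (5) yield
$$(x_i^Tv)^2\le\omega_H\,v^TH^{-1}v\le\frac{\omega_H}{\sigma_1^2}\,v^TAv\le6\cdot120^2\bigl(a\|v\|^2+4n\,h_C(v)^2\bigr).$$
This implies (3) for any cell of $J$. The set $C$ is drawn from at most $B+3p$ scans, so $|C|=O(B^2)$. ∎

Lemma 3 gives the required property of the stack.

**Theorem 1.** For every regressor sequence, Algorithm 1 stores $O(B^{18})$ samples and bits. Whenever $\rho(s,k)\ge\varepsilon$,
$$\rho\bigl(S(k)\cap[s,k)\bigr)\ge\frac{\rho(s,k)}{700\sqrt n}.$$

**Proof.** Put $J=S(k)\cap[s,k)$ and let $i\in[s,k)$. If $i$ is a checkpoint, then either its coarse scan accepted sample $i$, or $x_ix_i^T\le3aI$. Otherwise $i$ lies in a merged gap, whose certificate is contained in $J$ and satisfies (3). Hence
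$$h_{[s,k)}(v)^2\le\frac{\varepsilon^2}4\|v\|^2+600^2n\,h_J(v)^2.\tag{6}$$
For unit $v$ this gives $\frac34\rho(s,k)^2\le600^2n\,h_J(v)^2$, which proves the level bound.

There are $O(N^2)$ scans with fewer than $B$ samples each, at most $N$ certificates, and at most $n$ basis samples. Since $N\le18B^{8.34}$, the lists have $O(B^{17.7})$ entries. Each entry needs $O(\log B)$ bits for labels and order. ∎

**Remark 1.** Each certificate is derived afresh from scans that saw the whole cell. This is why the distortion does not accumulate when gaps are merged repeatedly.

### 3.2 Proposed identification algorithm

Put $\varepsilon'=\varepsilon/(700\sqrt n)$. For $j\in S(k)$, let
$$S_j=S(k)\cap[j,k),\qquad\delta_j=\min_\theta d_\theta(S_j).$$
This is a linear program. Let $\theta_j$ be its minimizer closest to $\hat\theta(0)$. In the manner of Lepski (1990), call $j$ *admissible* if
$$\|\theta_j-\theta_l\|\le2\delta_l/\varepsilon'\quad\text{for all }l\in S(k)\text{ with }l<j.\tag{7}$$
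The oldest index is always admissible. Set $M(k)=\theta_j$ for the newest admissible $j$, and $M(k)=\hat\theta(0)$ if the stack is empty.

The outer layer is that of Tsuruhara and Ito (2025), with augmented regressor $\Omega(k)=I$ and auxiliary vector $M(k)$. For $\lambda\in(0,1)$ and $P(0)=\gamma I$, $\gamma>0$, it reduces to
$$P(k+1)=P(k)(\lambda I+P(k))^{-1},\qquad\hat\theta(k+1)=\hat\theta(k)-P(k+1)\bigl(\hat\theta(k)-M(k)\bigr).\tag{8}$$
It thus acts as a first-order filter of the inner estimate, as in Glushchenko and Lastochkin (2022). Each time step uses polynomially many matrix operations and linear or convex quadratic programs, which are assumed to be exact.

## 4. Stability analysis and discussion

We begin with the error of the inner layer. Under FE, let $k_e$ be the first time with $\rho(0,k_e)>0$. Let $\rho_0>0$ be the level of the basis list, which is fixed from $k_e$ on.

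**Theorem 2.** Let $\theta\in\mathbb R^n$. If $\rho(s,k)\ge\varepsilon$, then
$$\|M(k)-\theta\|\le4\,d_\theta(s,k)/\varepsilon' .$$
Under FE of any level, for $k\ge k_e$,
$$\|M(k)-\theta\|\le(2/\varepsilon'+2/\rho_0)\,d_\theta(0,k).$$

**Proof.** For all $\theta',\theta''$ and $J$, the definitions give
$$\rho(J)\|\theta'-\theta''\|\le d_{\theta'}(J)+d_{\theta''}(J).\tag{9}$$
Put $d=d_\theta(s,k)$. By Theorem 1, $S(k)\cap[s,k)$ has a least element $j$, and $\rho(S_j)\ge\varepsilon'$. Since $\delta_j\le d$, (9) gives $\|\theta_j-\theta\|\le2d/\varepsilon'$.

For $l<j$ we have $S_j\subseteq S_l$, so both $\theta_j$ and $\theta_l$ have residual at most $\delta_l$ on $S_j$. By (9), $j$ is admissible. The selected index is therefore at least $j$, and (7) gives $\|M(k)-\theta_j\|\le2d/\varepsilon'$. This proves the first claim.

For the second, take $j=\min S(k)$ and $d=d_\theta(0,k)$. The set $S_j$ contains the basis list, so $\|\theta_j-\theta\|\le2d/\rho_0$. Again (7) gives $\|M(k)-\theta_j\|\le2d/\varepsilon'$. ∎

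The main result follows by passing these bounds through the outer layer.

**Theorem 3.** Consider Algorithm 1 with (7) and (8), for any $\lambda,\varepsilon\in(0,1)$, $\gamma>0$ and any data. Let $\theta\in\mathbb R^n$, $\tilde\theta(k)=\hat\theta(k)-\theta$ and $c_0=\max\{1,(1-\lambda)/\gamma\}$.

(a) For all $k$, $\ \min\{\gamma,1-\lambda\}I\le P(k)\le\max\{\gamma,1-\lambda\}I$.

(b) For all $s<t\le k$ with $\rho(s,t)\ge\varepsilon$,
$$\|\tilde\theta(k)\|\le c_0\lambda^{k-t}\|\tilde\theta(t)\|+\frac{2800\sqrt n}{\varepsilon}\,d_\theta(s,k).$$
In particular, (1) holds with $\Gamma=2800\sqrt n$.

(c) Under FE of any level, for all $k\ge k_e$,
$$\|\tilde\theta(k)\|\le c_0\lambda^{k-k_e}\|\tilde\theta(k_e)\|+\Bigl(\frac{1400\sqrt n}\varepsilon+\frac2{\rho_0}\Bigr)d_\theta(0,k).$$
If also $\theta(k)\equiv\theta$ and $w\equiv0$, then $\|\tilde\theta(k)\|\le\min\{1,c_0\lambda^{k-k_e}\}\|\tilde\theta(0)\|$ for all $k$.

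**Proof.** By (8), $P(k)=I/R(k)$ for a scalar sequence with $R(k+1)=\lambda R(k)+1$. It moves monotonically from $1/\gamma$ towards $1/(1-\lambda)$. This proves (a), and it shows that $R(t)/R(k)\le c_0$ for $t\le k$. Moreover,
$$R(k)\tilde\theta(k)=\lambda^{k-t}R(t)\tilde\theta(t)+\sum_{i=t}^{k-1}\lambda^{k-1-i}\bigl(M(i)-\theta\bigr).$$
The coefficients in the sum add up to at most $R(k)$. Since $\rho(s,i)\ge\rho(s,t)$ for $i\ge t$, Theorem 2 yields (b) and the first bound of (c).

In the constant noise-free case, each $M(i)$ is the projection of $\hat\theta(0)$ onto an affine set containing $\theta$. Thus $\|M(i)-\theta\|\le\|\tilde\theta(0)\|$. Since (8) takes convex combinations, $\|\tilde\theta(k)\|\le\|\tilde\theta(0)\|$ for all $k$. This completes (c). ∎

The constant can be reduced by the tensor-power device of Barvinok (2014).

**Corollary 1.** For each fixed integer $r\ge1$, a variant with storage polynomial in $n$ and $\log(2/\varepsilon)$ satisfies Theorem 3(b) with $2800\sqrt n$ replaced by
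$$4\cdot700^{1/r}\sqrt{e(1+n/r)} .$$

**Proof.** The vectors $x^{\otimes r}$ lie in the unit ball of a space of dimension $n_r=\binom{n+r-1}r\le(e(1+n/r))^r$, and $\langle x^{\otimes r},v^{\otimes r}\rangle=(x^Tv)^r$. Run the scans on these vectors, with $(n_r,\varepsilon^r)$ in place of $(n,\varepsilon)$. Evaluating (6) at $v^{\otimes r}$ gives Theorem 1 with denominator $(700\sqrt{n_r})^{1/r}$. The proofs above then apply with $\varepsilon'=\varepsilon/(700\sqrt{n_r})^{1/r}$. ∎

**Remark 2.** If a bound $d_\theta(s,k)\le\bar w$ is known, one may instead select the oldest $j$ with $\delta_j\le\bar w$. Theorem 1 and (9) then give $\|M(k)-\theta\|\le1400\sqrt n\,\bar w/\rho(s,k)$ whenever $\rho(s,k)\ge\varepsilon$. The gain thus adapts to the actual excitation level.

Next, we show the limits of other estimators.

**Theorem 4.** Let $\varepsilon<1/6$, and let an estimator satisfy (1).

(a) If it is affine in the outputs for each fixed regressor sequence, then $\Gamma\ge\sqrt{2n/\pi}$.

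(b) If it has memory $n^c$ for an integer $c\ge1$, and $n$ is sufficiently large in terms of $c$, then $\Gamma\ge\sqrt n/(60c)$.

(c) Suppose that past outputs affect later estimates only through a vector in $\mathbb R^m$ that is continuous in those outputs, for fixed past regressors. If $m\ge n-1\ge1$, then $\Gamma\ge\frac13(6\varepsilon)^{-(n-1)/m}$.

**Proof.** Each data sequence below is continued by zero samples. We use the fact that, for $\beta<\beta'<1$, a fine net of the sphere of radius $\beta'$ in a subspace has level at least $\beta$ within that subspace.

(a) This is the averaging argument for projection constants (Grünbaum, 1960). Let the rows of $X$ be finitely many regressors of norm $\varepsilon_1\in(\varepsilon,1)$ with level at least $\varepsilon$. Let $z$ be their outputs, and write $\hat\theta(k)=L_kz+b_k$. Applying (1) to $z=0$ and $z=X\theta$ gives $b_k\to0$ and $L_kX\to I$.

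A uniformly random unit vector $v$ satisfies $\mathbb E|v_1|\ge\sqrt{2/(\pi n)}$. If $l_i$ are the columns of $L_k$, it follows that
$$\max_{z_i=\pm1}\|L_kz\|=\max_{\|v\|=1}\sum_i|l_i^Tv|\ge\sqrt{\frac2{\pi n}}\sum_i\|l_i\|\ge\sqrt{\frac2{\pi n}}\,\frac{\operatorname{tr}(L_kX)}{\varepsilon_1}.$$
By (1) with $\theta=0$, the upper limit of the left side is at most $\Gamma/\varepsilon$. Let $k\to\infty$ and then $\varepsilon_1\downarrow\varepsilon$.

(b) We use the nearly orthogonal vectors of DeVore (2007) in a counting argument of the kind used for streaming lower bounds (Woodruff and Yasuda, 2022). Choose a prime $q\in[\sqrt n/2,\sqrt n]$. Take the normalized indicator vectors of the graphs of all polynomials of degree at most $2c+1$ over $\mathbb F_q$. For large $n$, these are $K=q^{2c+2}$ unit vectors in $\mathbb R^{q^2}\subseteq\mathbb R^n$. Their pairwise inner products lie in $[0,\nu]$, where $\nu=(2c+1)/q\le\frac12$.

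Form $\lfloor K/2\rfloor$ disjoint pairs. Feed one vector from each pair, scaled by $5\varepsilon$, with zero outputs. Since $K\ge(n/4)^{c+1}$, we have $2^{\lfloor K/2\rfloor}>(2K)^{n^c}$ for large $n$. Two different runs therefore reach the same state. From some pair, the first uses $u$ and the second uses $u'$.

Continue both runs with regressors of level at least $5\varepsilon$ within $(u-u')^\perp$, and with outputs $x^Tu=x^Tu'$. Both runs then have level at least $\varepsilon$. Indeed, write $v=v'+\tau g$, where $g=(u-u')/\|u-u'\|$ and $v'\perp g$, and suppose that all $|x_i^Tv|\le5\varepsilon$. Then $\|v'\|\le1$. Since $|u^Tg|=|u'^Tg|\ge\frac12$, also $|\tau|\le4$, so $\|v\|<5$.

The first run fits $\theta=u'$, and the second fits $\theta=u$, each with residual at most $5\varepsilon\nu$. Their later estimates coincide. Hence (1) gives $1\le\|u-u'\|\le10\Gamma\nu$, which proves (b).

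(c) Put $L=\lfloor m/(n-1)\rfloor$ and $\beta=(6\varepsilon)^{-1/L}$. For each $i<n$, feed $\frac12\beta^{-l}e_i$ for $l=0,\dots,L$ in this order, where $e_i$ is the $i$th unit vector. These are more than $m$ samples. By the Borsuk–Ulam theorem, some nonzero output vectors $z$ and $-z$ give the same state.

Let the last nonzero entry $\zeta$ of $z$ occur at time $s$, with regressor $\tau e_i$. Then $3\varepsilon\le\tau\le\frac12$. Put $\xi=3\varepsilon/\tau\le1$. Continue, with zero outputs, by $(e_i+\xi e_n)/2$ and by regressors of level at least $\frac12$ within $\{e_i,e_n\}^\perp$.

If $h_{[s,\infty)}(v)\le1$, then $|v_i|\le1/(3\varepsilon)$ and $|v_n|\le2/(3\varepsilon)$, and the remaining part of $v$ has norm at most $2\le1/(3\varepsilon)$. Thus $\|v\|<1/\varepsilon$, and the level from time $s$ is at least $\varepsilon$.

From time $s$, the two runs fit $\pm\theta$, where $\theta=(\zeta/\tau)(e_i-e_n/\xi)$, with residual at most $|\zeta|/\beta$. Their later estimates coincide, and $\|\theta\|\ge|\zeta|/(3\varepsilon)$. Hence (1) gives $\Gamma\ge\beta/3$, which proves (c). ∎

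**Remark 3.** With $\hat\theta(0)=0$ and zero outputs, the outer state depends only on $k$. The proposed estimator then has memory $O(B^{18})$, which is polynomial in $n$ for $\varepsilon\ge2^{-n}$. By (b), its gain has the optimal order for $2^{-n}\le\varepsilon<1/6$.

**Remark 4.** Part (a) covers all RLS, DF and CL laws that are affine in the outputs, with gains and data selection determined by the regressors. For large fixed $r$ and all large $n$, Corollary 1 gives a smaller $\Gamma$ than any of them can attain. Part (c) shows that a law keeping only two continuous output-dependent vectors $M,\hat\theta\in\mathbb R^n$, $n\ge2$, has $\Gamma\ge\frac13(6\varepsilon)^{-1/4}$. Changing only its forgetting rule therefore cannot give Theorem 3(b) for all $\varepsilon$.

## 5. Analytical examples

Two cases compare the proposed method with that of Tsuruhara and Ito (2025), whose inner forgetting factor is $\mu\in(0,1)$. Both are solved exactly, and no simulation is reported.

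### 5.1 Example conditions

**Case (i): fading regressor.** Let $n=1$ and $x_k=(1-\mu)^k/2$, with a constant parameter and no noise. FE holds with $k_e=1$.

**Case (ii): parameter change.** Let $n=2$, $x_0=e_1/2$, $x_1=x_2=e_2/2$, and $x_k=e_1/2$ for $k\ge3$. There is no noise, and the parameter changes from $\theta'$ to $\theta$ at $k=2$. Here $\rho(2,4)=1/\sqrt8$.

### 5.2 Results and discussion

In both cases the earlier algorithm decouples by coordinates. In the excited coordinate, its inner layer is $\Omega\leftarrow(1-\mu)\Omega+x^2$ and $M\leftarrow(1-\mu)M+xz$.

In Case (i), this gives $\Omega(k)\le(1-\mu)^{k-1}/(4\mu)$, and its outer layer yields
$$\tilde\theta(k)=\frac{\tilde\theta(0)}{1+\gamma\sum_{i<k}\lambda^{-i-1}\Omega(i)^2}.$$
If $\lambda>(1-\mu)^2$, the series converges and a nonzero initial error does not tend to zero. This includes the setting $\mu=0.99$, $\lambda=0.01$ used in that paper. Its uniform lower bound on $\Omega$, and hence its main theorem, need an additional restriction on small regressors. Theorem 3(c) gives an error of order $\lambda^k$ without one.

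In Case (ii), for all $k\ge3$ the earlier algorithm has $\Omega_{22}=(2-\mu)/4$ and $M_2=((1-\mu)\theta_2'+\theta_2)/4$. Its second error component therefore tends to
$$\frac{1-\mu}{2-\mu}(\theta_2'-\theta_2)$$
for every $\lambda$. With $\varepsilon\le1/\sqrt8$, Theorem 3(b) gives $\|\tilde\theta(k)\|\le c_0\lambda^{k-4}\|\tilde\theta(4)\|$ for $k\ge4$.

## 6. CONCLUSIONS

A new inner layer was constructed for two-layered identification. It gives exponential convergence at a chosen rate for every FE regressor when the parameter is constant and there is no noise. After any unknown change, one interval of level $\varepsilon$ restores convergence with noise gain $O(\sqrt n/\varepsilon)$. For $2^{-n}\le\varepsilon<1/6$, this order is optimal among deterministic estimators with polynomial memory. The constants and the storage exponent are too large for direct implementation, and the least storage that attains this gain remains open.

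## REFERENCES

Arora, S. and Kale, S. (2007). A combinatorial, primal-dual approach to semidefinite programs. *Proc. STOC*.

Barvinok, A. (2014). Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Braverman, V., Drineas, P., Musco, C., Musco, C., Upadhyay, J., Woodruff, D.P., and Zhou, S. (2020). Near optimal linear algebra in the online and sliding window models. *Proc. FOCS*. arXiv:1805.03765.

Braverman, V. and Ostrovsky, R. (2007). Smooth histograms for sliding windows. *Proc. FOCS*.

Cao, L. and Schwartz, H. (2000). A directional forgetting algorithm based on the decomposition of the information matrix. *Automatica*, 36.

Chowdhary, G. and Johnson, E. (2010). Concurrent learning for convergence in adaptive control without persistency of excitation. *Proc. IEEE CDC*.

DeVore, R.A. (2007). Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 23.

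Glushchenko, A. and Lastochkin, K. (2022). Unknown piecewise constant parameters identification with exponential rate of convergence. arXiv:2203.11685.

Grünbaum, B. (1960). Projection constants. *Transactions of the American Mathematical Society*, 95.

Johnson, R.S., Saoud, A., and Sanfelice, R.G. (2026). Robust finite-time parameter estimation for nonlinear systems with linear parametric uncertainty. arXiv:2611.38237.

Lai, B. and Bernstein, D.S. (2024). SIFt-RLS: Subspace of information forgetting recursive least squares. arXiv:2404.10844.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35.

Ortega, R., Romero, J.G., and Aranovskiy, S. (2022). A new least squares parameter estimator for nonlinear regression equations with relaxed excitation conditions and forgetting factor. arXiv:2205.00099.

Tsuruhara, S. and Ito, K. (2025). Discrete-time two-layered forgetting RLS identification under finite excitation. arXiv:2504.19518.

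Woodruff, D.P. and Yasuda, T. (2022). High-dimensional geometric streaming in polynomial space. *Proc. FOCS*. arXiv:2204.03790.

Wynn, H.P. (1970). The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics*, 41.
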